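# Optimal Time Complexities of Parallel Stochastic Optimization Between Convexity and Nonconvexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Tyurin and Richtárik (2023) determined how long $n$ workers of unequal speed need to find a stationary point of an $L$-smooth function. We refine their theorem by separating $L$ from the bound $\mu\in[0,L]$ on the negative curvature; their result is the case $\mu=L$. In the main regime, $L$ can be replaced by $\sqrt{L\mu}$ in the optimization term and by $\mu$ in the statistical term, with no logarithmic loss. For arbitrary worker speeds, we show that no randomized algorithm does better. Near convexity a second statistical term appears, and we prove that it carries a *squared* logarithm. With one worker, this closes the gap between $\log$ and $\log^3$ left by Foster et al. (2019). Our bounds match up to universal constants, except possibly for nearly convex problems with unequal speeds and low noise, where they differ by at most a squared double logarithm.

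## 1 Introduction

We look for an $\varepsilon$-stationary point of the problem
$$\min_{x\in\mathbb R^d} f(x),$$
that is, a random $\widehat x$ with $\mathbb E\|\nabla f(\widehat x)\|^2\le\varepsilon$. We use the fixed computation model:

- (i) there are $n$ workers, which return independent unbiased stochastic gradients of variance at most $\sigma^2$;
- (ii) one gradient takes worker $i$ exactly $\tau_i$ seconds, where $0<\tau_1\le\dots\le\tau_n$.

The function is $L$-smooth and satisfies $f(0)-\inf f\le\Delta$. It is also *$\mu$-weakly convex*, meaning that $f+\frac\mu2\|\cdot\|^2$ is convex. Every $L$-smooth function has this property with $\mu=L$, so introducing $\mu$ excludes no function.

### 1.1 Classical theory

For $\mu=L$ and one worker, $\Theta(L\Delta/\varepsilon+\sigma^2L\Delta/\varepsilon^2)$ gradients are necessary and sufficient (Ghadimi and Lan, 2013a; Arjevani et al., 2023).

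A smaller $\mu$ helps. With exact gradients the leading term is $\sqrt{L\mu}\,\Delta/\varepsilon$ (Carmon et al., 2018; Zhou and Gu, 2019; Lan et al., 2023). With noise, Allen-Zhu (2018) reduced the leading statistical term to $\sigma^2\mu\Delta/\varepsilon^2$, up to logarithms. For $\mu=0$, Foster et al. (2019) placed the statistical term between
$$\frac{\sigma^2}{\varepsilon}\log\frac{L\Delta}{\varepsilon}\qquad\text{and}\qquad\frac{\sigma^2}{\varepsilon}\log^3\frac{L\Delta}{\varepsilon}.$$

### 1.2 Parallel optimization methods

Define
$$\mathcal T(R,N):=\min_{m\in[n]}\left[\Big(\frac1m\sum_{i=1}^m\frac1{\tau_i}\Big)^{-1}\Big(R+\frac Nm\Big)\right].$$
Up to a constant, this is the time needed to compute $N$ gradients in $R$ equal consecutive rounds. Tyurin and Richtárik (2023, Theorems 6.4 and 7.5) proved that the minimax time of zero-respecting algorithms is
$$\Theta\left(\mathcal T\Big(\frac{L\Delta}{\varepsilon},\frac{\sigma^2L\Delta}{\varepsilon^2}\Big)\right),\tag{1}$$
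and that their Rennala SGD attains it.

A variant of Asynchronous SGD also attains (1) (Maranjyan et al., 2025), and synchronous methods come close in many regimes (Begunov and Tyurin, 2026). The theory has been extended to time-varying speeds (Tyurin, 2024), heavy tails (Wu and Luo, 2026), mean-squared smoothness (Tovmasyan et al., 2026) and non-Euclidean geometry (Sokolov et al., 2026). To our knowledge, the dependence of the minimax time on $\mu$ has not been determined.

## 2 Problem and Contribution

We ask what replaces (1) for a general $\mu\in[0,L]$. Throughout, $\sigma^2>0$, $0<\varepsilon\le L\Delta$, and
$$\bar\mu:=\max\Big\{\mu,\frac\varepsilon\Delta\Big\},\quad \kappa:=\frac L{\bar\mu},\quad K:=\frac{\bar\mu\Delta}\varepsilon,\quad S:=\frac{\sigma^2}\varepsilon,\quad J:=\lfloor\log_4\kappa\rfloor .$$
Our results are expressed through
$$t_j:=\mathcal T(2^{-j}\sqrt\kappa,\,S),\qquad R_*:=K\sqrt\kappa,\qquad N_*:=S\big(K+(J+1)^2\big).$$

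**Table 1.** Complexities up to universal constants, for $\varepsilon\le c'L\Delta$ with a small universal $c'$. Each entry of the last column is both an upper and a lower bound.

| Setting | Earlier result | This paper |
|---|---|---|
| Time; any $\tau_i$; $\varepsilon\le\frac{\mu\Delta}{(1+\log_4(L/\mu))^2}$ | upper bound (1), tight for $\mu=L$ | $\mathcal T\big(\frac{\sqrt{L\mu}\Delta}{\varepsilon},\frac{\sigma^2\mu\Delta}{\varepsilon^2}\big)$ |
| Time; $\tau_i\equiv\tau$; any $\mu$ | upper bound (1), tight for $\mu=L$ | $\tau\big(R_*+\frac{N_*}n\big)$ |
| Gradients; $n=1$; $\mu=0$ | statistical term between $S\log\kappa$ and $S\log^3\kappa$ | $\sqrt{\frac{L\Delta}\varepsilon}+\frac{\sigma^2}\varepsilon\log^2\frac{L\Delta}\varepsilon$ |

(i) **Lower bound.** In Section 4 we prove a lower bound for every $\mu$, all speeds and all randomized algorithms. The main new ingredient is a convex function that forces the squared logarithm.

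(ii) **Optimal method.** In Section 5 we give a method that runs in time $O(\mathcal T(R_*,N_*))$ without knowing the speeds. It is optimal in every row of Table 1. In the first row it improves (1) by a factor between $\sqrt{L/\mu}$ and $L/\mu$. Corollary 5.3 states where optimality is proved and bounds the gap that remains elsewhere.

## 3 Time Multiple Oracles Protocol

We use Protocol 3 of Tyurin and Richtárik (2023), and additionally give the algorithm a random seed.

The algorithm may assign a point $x$ to an idle worker $i$. No earlier than $\tau_i$ seconds later, the worker delivers $\widehat\nabla f(x;\xi)$, with a fresh sample $\xi$, and becomes idle again. An oracle is *admissible* if, for all $x$,
$$\mathbb E\,\widehat\nabla f(x;\xi)=\nabla f(x),\qquad \mathbb E\|\widehat\nabla f(x;\xi)-\nabla f(x)\|^2\le\sigma^2 .$$
All decisions are measurable functions of the seed and the delivered gradients.

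**Definition 3.1 (Function class).** $\mathcal F_{\Delta,L,\mu}$ is the set of $L$-smooth, $\mu$-weakly convex functions, in any dimension, with $f(0)-\inf f\le\Delta$.

**Definition 3.2 (Algorithm class).** An algorithm is *zero-respecting* if each point it produces is supported on coordinates that were nonzero in previously delivered gradients.

**Definition 3.3 (Complexity measures).** Both measures are worst-case over $\mathcal F_{\Delta,L,\mu}$ and admissible oracles.

- $\mathfrak m_{\rm zr}$ is the infimum of times $t$ for which some zero-respecting algorithm guarantees $\mathbb E[\inf_x\|\nabla f(x)\|^2]\le\varepsilon$. Here $x$ ranges over all points it produces by time $t$.
- $\mathfrak m_{\rm all}$ is the infimum of times $t$ for which some algorithm, of any kind, outputs an $\varepsilon$-stationary point by time $t$.

The first is the measure used in (1). The second requires a single output, because an unrestricted algorithm could list a dense set of points at time zero.

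## 4 Lower Bound for Parallel Optimization Methods

**Theorem 4.1.** There are universal constants $c,c'>0$ such that, for all speeds, all $\sigma^2>0$, all $0\le\mu\le L$ and all $\varepsilon\le c'L\Delta$,
$$\min\{\mathfrak m_{\rm zr},\mathfrak m_{\rm all}\}\ \ge\ c\Big(Kt_0+\max_{0\le j\le J}(j+1)^2\,t_j\Big).$$

Both terms come from functions that reveal one coordinate at a time. If the next partial derivative is at most $G$, noise can hide it for about $\sigma^2/G^2$ samples. We therefore need long chains in which this derivative stays small.

For the first term we use a chain of length about $K\sqrt\kappa$ with $G^2\approx\varepsilon\sqrt\kappa$. For the second we build a family of *convex* chains. At one end of the family, $G^2\approx\varepsilon$ and the length is $D^2$, although $L\Delta/\varepsilon$ is only $e^{O(D)}$. This is the source of the squared logarithm.

### 4.1 Related work

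The Bernoulli oracle is due to Arjevani et al. (2023), and its analysis in wall-clock time to Tyurin and Richtárik (2023). Passing to arbitrary algorithms by a random rotation is standard (Woodworth and Srebro, 2017; Carmon et al., 2020). We give a version that preserves $\mu$.

Our first function modifies the chain of Carmon et al. (2021), also used by Zhou and Gu (2019), by capping the slope of its links.

Our second function starts from the smoothed maximum of Nemirovski and Yudin (1983), in the form used by Woodworth et al. (2018) and in the convex bound of Tyurin and Richtárik (2023). Those bounds concern function values. For gradient norms, we stack many copies of this function through a continued fraction.

Liu (2026) determined the parallel round complexity of weakly convex Lipschitz problems, which is a different setting from ours.

## 5 Minimax Optimal Method

We take the batching rule from Rennala SGD. The call $\mathrm{Batch}(y,B)$ assigns $y$ to every worker as soon as it is idle, discards results of earlier calls, and averages the first $B$ gradients computed at $y$.

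Method 1 approximates the proximal point
$$p_\lambda(c):=\arg\min_x\Big\{f(x)+\frac\lambda2\|x-c\|^2\Big\}$$
by restarted accelerated SGD (Lan, 2012; Ghadimi and Lan, 2013b).

> **Method 1.** $\mathrm{Prox}(c,\lambda,r,N)$
>
> 1. Set $m=\lceil13\sqrt{L/\lambda}\rceil$ and $x=c$.
> 2. For $i=1,\dots,r$: set $B=\lceil2^{i-r}N/m\rceil$ and $z=x$, and for $k=0,\dots,m-1$ do
>    - $y=(kx+2z)/(k+2)$;
>    - $g=\mathrm{Batch}(y,B)+\lambda(y-c)$;
>    - $x=y-\frac1{5L}g$ and $z=z-\frac{k+1}{10L}g$.
> 3. Return $x$.

> **Method 2.** Proximal Rennala SGD
>
> 1. **Input:** weights $\pi_0,\dots,\pi_J>0$ with sum $1$.
> 2. Set $\lambda_j=4^{j+1}\bar\mu$, $N=10^5S$, $K'=\lceil256K\rceil$ and $x^0=0$.
> 3. *Phase I.* For $k=0,\dots,K'-1$, set $x^{k+1}=\mathrm{Prox}(x^k,\lambda_0,1,N)$.
> 4. Draw $\widehat x^0$ uniformly from $x^0,\dots,x^{K'-1}$.
> 5. *Phase II.* For $j=0,\dots,J-1$, set $\widehat x^{j+1}=\mathrm{Prox}(\widehat x^j,\lambda_j,j+3,N/\pi_j)$.
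> 6. Output $\widehat x^J$.

Phase I is an inexact proximal point method, analyzed through the Moreau envelope as in Davis and Grimmer (2019) and Davis and Drusvyatskiy (2019). It gets close to a point with a small gradient.

Phase II makes the gradient itself small. Increasing the regularization geometrically is the idea of Allen-Zhu (2018) and Foster et al. (2019). Their analyses keep all earlier regularizers and add the errors by the triangle inequality, which gives $\log^3$. We keep only the current regularizer and show that the errors add in squares (Lemma C.2), which gives $\log^2$.

### 5.1 Analysis of Proximal Rennala SGD

**Theorem 5.1.** Method 2 is zero-respecting. For any weights, any $f\in\mathcal F_{\Delta,L,\mu}$ and any admissible oracle, $\mathbb E\|\nabla f(\widehat x^J)\|^2\le\varepsilon$.

**Theorem 5.2.** With uniform weights, Method 2 stops within $O(\mathcal T(R_*,N_*))$ seconds. With $\pi_j\propto\sqrt{t_j}$, it stops within
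$$O\bigg(Kt_0+\Big(\sum_{j=0}^J\sqrt{t_j}\Big)^2\bigg)$$
seconds. The hidden constants are universal.

**Corollary 5.3.** Let $\varepsilon\le c'L\Delta$. Both $\mathfrak m_{\rm zr}$ and $\mathfrak m_{\rm all}$ equal $\Theta(\mathcal T(R_*,N_*))$ in each of these cases:

- (a) $K\ge(J+1)^2$, with arbitrary speeds;
- (b) all speeds are equal, with arbitrary $\mu$;
- (c) $S\ge n\sqrt\kappa$, with arbitrary speeds and $\mu$.

In every case, the second bound of Theorem 5.2 exceeds the bound of Theorem 4.1 by at most a factor $O(\log^2(J+2))$.

### 5.2 Discussion

If $\mu>0$ and $\varepsilon\le\mu\Delta/(1+\log_4(L/\mu))^2$, case (a) gives the minimax time
$$\Theta\left(\min_{m\in[n]}\left[\Big(\frac1m\sum_{i=1}^m\frac1{\tau_i}\Big)^{-1}\Big(\frac{\sqrt{L\mu}\,\Delta}{\varepsilon}+\frac{\sigma^2\mu\Delta}{m\varepsilon^2}\Big)\right]\right).\tag{2}$$
At $\mu=L$ this is (1). Case (c) holds whenever $\varepsilon\le\sigma^4/(n^2L\Delta)$. So for every fixed system of workers and every $\mu\ge0$, the complexity is determined for all small $\varepsilon$.

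The two terms of (2) shrink at different rates, which changes the number of useful workers. With equal speeds, linear speedup ends at about $S/\sqrt\kappa$ workers instead of $S$. With $\tau_i=\sqrt i$ and $n\ge S\ge\sqrt\kappa$, the gain of (2) over (1) is $\Theta(\kappa^{3/4})$.

## 6 Future Work

Outside cases (a)–(c), we have not removed the factor $\log^2(J+2)$, which is of order $(\log\log\kappa)^2$. Method 2 also needs to know $\mu$, $L$, $\Delta$ and $\sigma$. We have not optimized the numerical constants or the dimension of the hard instances.

## A Auxiliary Lemmas

The function $\mathcal T$ is a minimum of linear functions with positive coefficients. It is therefore monotone, positively homogeneous and superadditive. Its definition also gives $\mathcal T(R,N+R)\le2\mathcal T(R,N)$. We use these facts freely.

The next two lemmas are versions of arguments of Tyurin and Richtárik (2023).

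**Lemma A.1.** Let $B>0$ and $\bar t=\mathcal T(1,B)$.

1. If $B$ is an integer, $\mathrm{Batch}(y,B)$ takes at most $2\bar t$ seconds.
2. If $t<\bar t/2$, then $\sum_i\lfloor t/\tau_i\rfloor<B$.

*Proof.* (1) A worker with $\tau_i\le\bar t$ first finishes at most one old computation. Within $2\bar t$ seconds it thus delivers at least $\lfloor2\bar t/\tau_i\rfloor-1\ge\lfloor\bar t/\tau_i\rfloor$ new gradients. If $m$ attains the minimum in $\mathcal T(1,B)$, then $\sum_i\lfloor\bar t/\tau_i\rfloor\ge\sum_{i\le m}(\bar t/\tau_i-1)=B$.

(2) Let $m=\#\{i:\tau_i\le t\}$. The case $m=0$ is clear. Otherwise put $h=\sum_{i\le m}1/\tau_i$, so that $m\le th$. Then $2th<\bar th\le m+B\le th+B$, and the sum is at most $th<B$. ∎

**Lemma A.2.** Suppose each delivery comes with a fresh Bernoulli($p$) coin. Consider a counter, determined by the history, that starts at $0$. Suppose it can only move from $r$ to $r+1$, and only when a gradient requested at counter value $r$ is delivered with coin $1$. Then, with probability at least $1/2$, the counter is below $T$ at time $\frac T8\mathcal T(1,\frac1{2p})$.

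*Proof.* Put $t'=\frac14\mathcal T(1,\frac1{2p})$. Call $r\in\{0,\dots,T-1\}$ *short* if the counter reaches $r$ and then reaches $r+1$ within $t'$ seconds.

By Lemma A.1, fewer than $1/(2p)$ gradients can be both requested and delivered in such a window. By a union bound, $r$ is short with probability at most $1/2$, conditionally on the history when $r$ is reached.

The number of short values is thus stochastically dominated by $\mathrm{Bin}(T,1/2)$, and is at most $T/2$ with probability at least $1/2$. On this event, reaching $T$ takes more than $Tt'/2$ seconds. ∎

## B Proofs for the Lower Bound

### B.1 The "worst case" functions

Let $\mathrm{prog}(y):=\max\{i:y_i\ne0\}$, with $\mathrm{prog}(0)=0$.

**Definition B.1.** A function $F:\mathbb R^T\to\mathbb R$ is a *$(T,\ell,\mu,\Delta,G,\gamma)$-chain* if:

- (C1) $F\in\mathcal F_{\Delta,\ell,\mu}$ and $\inf_y\langle\nabla F(y),y\rangle>-\infty$;
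- (C2) if $k=\mathrm{prog}(y)+1\le T$, then $|\partial_kF(y)|\le G$ and $\partial_iF(y)=0$ for all $i>k$;
- (C3) $\|\nabla F(y)\|\ge\gamma$ whenever $y_T=0$.

For $\alpha,a>0$, the rescaled function $y\mapsto\alpha F(ay/\alpha)$ is a chain with parameters
$$(T,\ \ell a^2/\alpha,\ \mu a^2/\alpha,\ \alpha\Delta,\ aG,\ a\gamma).\tag{3}$$

#### B.1.1 The weakly convex chain

**Lemma B.2.** For all integers $M,T\ge1$ there is a $\big(T,\,5M,\,\frac1M,\,1+\frac T{4M},\,1,\,\frac1{30\sqrt M}\big)$-chain.

*Proof.* Define $h$ by $h(0)=0$ and $h'(s)=\max\{-1,\min\{1,Ms\}\}$. Let
$$u(s)=\min\{|s|,\tfrac14,(1-s)_+\},\qquad \Upsilon(s)=\int_s^\infty u .$$
With $y_0:=1$ and $d_k:=y_{k-1}-y_k$, set
$$F(y)=\sum_{k=1}^Th(d_k)+\frac1M\sum_{k=1}^T\Upsilon(y_k).$$
Put $d_{T+1}:=0$ and $q_k:=h'(d_k)$. Then
$$-\partial_kF(y)=q_k-q_{k+1}+u(y_k)/M.\tag{4}$$

(**Step 1**: (C1) and (C2)) The first sum is convex and $4M$-smooth. The second term is $\frac1M$-smooth. Moreover $F\ge0$, $F(0)\le1+\frac T{4M}$, and
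$$\langle\nabla F(y),y\rangle=\sum_kq_kd_k-q_1-\frac1M\sum_ku(y_k)y_k\ge-1-\frac T{4M}.$$
Property (C2) follows from (4), $u(0)=0$ and $|q_k|\le1$.

(**Step 2**: (C3)) Suppose $y_T=0$ and $\|\nabla F(y)\|\le\frac1{30\sqrt M}$. Sum (4) over $a\le k\le b$, and apply Cauchy–Schwarz and $\sqrt s\le(1+s)/2$. This gives
$$q_a\le q_{b+1}+\frac1{60}+\frac1M\sum_{k=a}^b\Big(\frac1{60}-u(y_k)\Big).\tag{5}$$

Let $b_0$ be the first index with $y_{b_0}\le\frac14$. Let $a_0\ge0$ be the last index before $b_0$ with $y_{a_0}\ge\frac34$. Let $b\in[b_0,T]$ be the first index with $d_{b+1}\le\frac1{8M}$, so that $q_{b+1}\le\frac18$.

From $b_0$ to $b$, the sequence $y$ falls by more than $\frac1{8M}$ per step. Hence at most $5M$ of these indices have $y_k\ge-\frac14$. All other indices in $(a_0,b]$ have $u(y_k)=\frac14$. So for $a_0<a\le b_0$, inequality (5) gives
$$q_a\le\frac18+\frac1{60}+\frac5{60}-\frac7{30}\cdot\frac{b_0-a}M=\frac9{40}-\frac7{30}\cdot\frac{b_0-a}M .$$
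Since $q_{a_0+1}>0$ and $\frac9{40}<\frac7{30}$, we get $b_0-a_0\le M$. The same inequality gives $d_a\le\frac9{40M}$ for all these $a$. Therefore $\frac12\le y_{a_0}-y_{b_0}\le\frac9{40}$, a contradiction. ∎

#### B.1.2 The convex chain

We build this function through its conjugate, whose variable $w$ is the negative gradient. We need a concave reward that saturates after one large entry of $w$, but is not saturated by any vector of small Euclidean norm.

**Lemma B.3.** Let $Q,D\ge1$ be integers and $T=QD^2$. Write $W_k=w_1+\dots+w_k$ and $W_0=0$. There is a continuous concave function $V:\mathbb R^T_+\to[0,3]$ with the following properties.

- (V1) $V(w')\ge V(w)$ if $W'_k\ge W_k$ for all $k$.
- (V2) $V(w')=V(w)$ if, for some $k$, we have $w_k,w'_k\ge2$ and $w'_i=w_i$ for all $i<k$.
- (V3) If $\|w\|^2\le\frac1{16Q}$, the right derivative of $V$ in $w_T$ is at least $e^{-27D}$.

*Proof.* (**Step 1**: Construction) Let $M=QD$. Put $b_k=e^{-(k-1)/M}$ for $k\le T$, $b_{T+1}=0$, and $\omega_k=b_k-b_{k+1}$.

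For $z\in[0,1]^{D\times T}$, define
$$E_j=\sum_k\omega_kz_{jk},\qquad P_j=\sum_k\omega_kz_{jk}(1-z_{jk}).$$
Starting from $Y_{D+1}=b_T$, define recursively
$$Y_j=b_T+E_j+\frac13\cdot\frac{P_jY_{j+1}}{P_j+Y_{j+1}},\qquad j=D,\dots,1.$$
Since $0\le P_j\le E_j\le1$,
$$0<Y_j\le b_T+\tfrac43E_j\le3.\tag{6}$$
Let $V(w)$ be the value of $Y_1$ at
$$z_{jk}(w):=\min\{1,(W_k-j+1)_+\}.$$
Thus row $j$ records the arrival of the $j$th unit of mass of $w$. If that unit arrives in a single coordinate, then $P_j=0$ and all later rows are switched off.

(**Step 2**: Concavity and (V1)) The map $(P,Y)\mapsto PY/(P+Y)$ is concave and nondecreasing on $P\ge0$, $Y>0$. Each $P_j$ is concave in $z$. By backward induction, $Y_1$ is concave in $z$.

Define
$$\theta_1=1,\qquad\theta_{j+1}=\frac{\theta_j}3\Big(\frac{P_j}{P_j+Y_{j+1}}\Big)^2.$$
The chain rule gives
$$\frac{\partial Y_1}{\partial z_{jk}}=\theta_j\omega_k\left(1+\frac{1-2z_{jk}}3\Big(\frac{Y_{j+1}}{P_j+Y_{j+1}}\Big)^2\right)\in\Big[\frac23\theta_j\omega_k,\ \frac43\theta_j\omega_k\Big].\tag{7}$$
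Because $\theta_{j+1}\le\theta_j/3$, these derivatives are nonnegative and nonincreasing in $j$.

Consider the polytope
$$Z(w)=\Big\{z\in[0,1]^{D\times T}:\ \sum_jz_{jk}\le W_k\text{ for all }k\Big\}.$$
The point $z(w)$ fills each column in order of increasing $j$. It therefore maximizes the linear function $\langle\nabla Y_1(z(w)),\cdot\rangle$ over $Z(w)$. By concavity of $Y_1$,
$$V(w)=\max_{z\in Z(w)}Y_1(z).$$
The constraints are jointly linear in $(z,w)$, so $V$ is concave. This formula also gives (V1).

(**Step 3**: (V2)) Let $j=\lceil W_{k-1}\rceil+1$. Then $W_{k-1}\le j-1$ and $j\le\min\{W_k,W'_k\}$. So $z(w)$ and $z(w')$ agree in all rows up to $\min\{j,D\}$. If $j>D$, we are done. Otherwise row $j$ has only zeros and ones. Then $P_j=0$, and the later rows do not affect $Y_1$.

(**Step 4**: (V3)) The hypothesis gives $w_k\le\frac14$ for all $k$, and $W_T\le\sqrt T\|w\|\le D/4$. Put $r=\lfloor W_T\rfloor$, so that $r+1\le D$. A small increase of $w_T$ changes only $z_{r+1,T}$. By (7) and $\omega_T=b_T\ge e^{-D}$, the right derivative is at least $\frac23e^{-D}\theta_{r+1}$.

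It remains to bound $\theta_{r+1}$. With $z_{j0}=0$, let $\nu_j=\sum_k(z_{jk}-z_{j,k-1})^2$. For each $k$, the increments of the different rows are nonnegative and sum to at most $w_k$. Hence $\sum_j\nu_j\le\|w\|^2$.

Fix $j\le r$. Row $j$ rises from $0$ to $1$ in steps of at most $\frac14$. So the number $m$ of its entries in $(\frac14,\frac34)$ is at least $1$. The row crosses this interval in $m+1$ steps, and Cauchy–Schwarz gives
$$\nu_j\ge\frac1{4(m+1)}\ge\frac1{8m}.$$

Let $i$ be the first index with $W_i\ge j$. The $m$ entries above have indices $k<i$, where $\omega_k=b_k(1-e^{-1/M})\ge b_i/(2M)$. Thus
$$P_j\ge\frac3{16}\cdot\frac{mb_i}{2M}\ge\frac{3b_i}{256M\nu_j}.$$
Row $j+1$ vanishes before index $i$, so $E_{j+1}\le b_i$, and (6) gives $Y_{j+1}\le\frac73b_i$. Consequently $Y_{j+1}/P_j\le200M\nu_j$, and
$$\theta_{r+1}\ge3^{-r}\prod_{j\le r}(1+200M\nu_j)^{-2}\ge3^{-D/4}e^{-400M\|w\|^2}\ge3^{-D/4}e^{-25D}.$$
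Finally, $\frac23\,3^{-D/4}e^{-26D}\ge e^{-27D}$. ∎

**Lemma B.4.** For all integers $Q,D\ge1$ there is a $\big(QD^2,\,4QD^2e^{27D},\,0,\,3,\,2,\,\frac1{4\sqrt Q}\big)$-chain.

*Proof.* Let $T=QD^2$ and $\eta=e^{-27D}/(4T)$, and define
$$F(y)=\max_{w\in\mathbb R^T_+}\Big\{V(w)-\sum_{k=1}^T(y_k+3\eta k)w_k-\frac\eta2\|w\|^2\Big\}.\tag{8}$$

(C1) The function $F$ is the conjugate, evaluated at $-y$, of a closed $\eta$-strongly convex function. It is therefore convex and $\frac1\eta$-smooth, and $\nabla F(y)=-w$, where $w$ is the maximizer. Also $F\ge0$ and $F(0)\le3$. Convexity gives $\langle\nabla F(y),y\rangle\ge F(y)-F(0)\ge-3$.

(C2) Suppose $y_i=0$ for all $i\ge k$. If $w_k>2$, lowering $w_k$ to $2$ leaves $V$ unchanged by (V2) and strictly increases the rest of (8). So $w_k\le2$.

Now suppose $w_i>0$ for some $i>k$, and move a small mass $s$ from $w_i$ to $w_k$. By (V1), $V$ does not decrease. The rest of (8) changes by
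$$s\eta\big(3(i-k)-w_k+w_i\big)-\eta s^2\ge\eta s(1-s)>0.$$
This contradicts optimality, so $w_i=0$.

(C3) Suppose $y_T=0$ and $\|w\|^2\le\frac1{16Q}$. By (V3), the right derivative of the objective in (8) with respect to $w_T$ is at least $e^{-27D}-3\eta T-\eta/4>0$. This again contradicts optimality. ∎

### B.2 From chains to time

**Lemma B.5.** Suppose there is a $(T,\ell,\mu,\Delta,G,\gamma)$-chain with $\ell\le L/200$ and $\gamma^2\ge64\varepsilon$. Then
$$\min\{\mathfrak m_{\rm zr},\mathfrak m_{\rm all}\}\ge t^*:=\frac T{32}\,\mathcal T\Big(1,\frac{\sigma^2}{G^2}\Big).$$

*Proof.* Let $F$ be the chain, shifted so that $F(0)=0$. Let $p=\min\{1,2G^2/\sigma^2\}$ and $\xi\sim\mathrm{Bernoulli}(p)$. Then
$$G^2(1-p)/p\le\sigma^2/2,\qquad t^*\le\tfrac T8\,\mathcal T\big(1,\tfrac1{2p}\big).$$

(**Part 1**: Zero-respecting algorithms) Take $f=F$. The oracle returns $\nabla F(y)$, with coordinate $\mathrm{prog}(y)+1$, if it exists, multiplied by $\xi/p$. By (C2), this oracle is admissible, and the largest value of $\mathrm{prog}$ among the delivered gradients is a counter as in Lemma A.2.

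So with probability at least $1/2$, every point produced by time $t^*$ has $y_T=0$. By (C3), the expected infimum of the squared gradient norm is at least $\gamma^2/2>\varepsilon$.

(**Part 2**: Arbitrary algorithms)

(**Step 1**: $f\in\mathcal F_{\Delta,L,\mu}$) Let $C_0=-\inf_y\langle\nabla F(y),y\rangle$. Choose $R_0$ so large that
$$H:=\ell R_0^2\ge\Delta,\qquad\ell R_0\ge\gamma,\qquad C_0/R_0\le\gamma/8.$$
For a $d\times T$ matrix $U$ with orthonormal columns $u_1,\dots,u_T$, define
$$f_U(x)=\max_{s\in[0,1]}\Big\{(1-s)F(U^\top x)+s\big(2\ell\|x\|^2-3H\big)-\frac H2s^2\Big\}.$$
As a maximum of $\mu$-weakly convex functions, $f_U$ is $\mu$-weakly convex. Also $f_U(0)=0$ and $f_U\ge-\Delta$. Its gradient is $\Phi(x,U^\top x)$, where
$$\Phi(x,y)=(1-s)U\nabla F(y)+4s\ell x$$
and $s=s(x,y)$ is the projection of $(2\ell\|x\|^2-3H-F(y))/H$ onto $[0,1]$.

Smoothness and $F\ge-\Delta$ give $\|\nabla F(y)\|^2\le2\ell(F(y)+\Delta)$. Applying this at $0$ and using smoothness again gives $F(y)\le\Delta+\ell\|y\|^2$. Hence, whenever $\|y\|\le\|x\|$:

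- $s=0$ if $\|x\|\le R_0$;
- $s=1$ if $\|x\|\ge R_1:=\sqrt5R_0$;
- $4\ell\|x\|+\|\nabla F(y)\|\le(4\sqrt5+\sqrt{14})\sqrt{\ell H}\le13\sqrt{\ell H}$ if $\|x\|\le R_1$.

On the ball of radius $R_1$, the variation of $s$ thus contributes at most $(13\sqrt{\ell H})^2/H=169\ell$ to the Lipschitz constant of $\nabla f_U$. The other factors contribute at most $4\ell$. Outside this ball, $\nabla f_U(x)=4\ell x$. Therefore $f_U$ is $L$-smooth. The same estimate shows that $\Phi(x,\cdot)$ is $L$-Lipschitz on $\{\|y\|\le\|x\|\}$.

We claim that
$$\|\nabla f_U(x)\|\ge\gamma/4\quad\text{if }\ \|x\|>R_1\ \text{ or }\ |\langle u_T,x\rangle|\le\gamma/(4\ell).\tag{9}$$
The first case is immediate. In the second case, (C3) and smoothness give $\|\nabla F(U^\top x)\|\ge3\gamma/4$. So we may assume $s>0$, and hence $\|x\|>R_0$.

Suppose (9) fails. Since $\langle\nabla f_U(x),x\rangle\ge4s\ell\|x\|^2-C_0$, we get $4s\ell\|x\|<3\gamma/8$, and in particular $s<1/6$. But then $\|\nabla f_U(x)\|\ge\frac56\cdot\frac{3\gamma}4-\frac{3\gamma}8=\frac\gamma4$, a contradiction.

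(**Step 2**: Oracle) By time $t^*$, the number of assigned points, together with the output, is at most
$$\nu:=1+\sum_i\big(\lfloor t^*/\tau_i\rfloor+1\big).$$
Put $p'=1/(12\nu)$. Choose $0<\rho\le\gamma/(4\ell)$ with $L^2\rho^2T\le p'\sigma^2/2$.

Given $x$, let $y=U^\top x$. Let $k$ be the last index with $|y_k|>\rho$, or $0$ if there is none. Put $\bar y=(y_1,\dots,y_k,0,\dots,0)$. By (C2),
$$\Phi(x,\bar y)=A+\beta u_{k+1},$$
where $A$ and $\beta$ are determined by $x,k,u_1,\dots,u_k$, and $|\beta|\le G$. The last term is absent if $k=T$.

With an independent $\zeta\sim\mathrm{Bernoulli}(p')$, the oracle returns
$$A+\frac\xi p\,\beta u_{k+1}+\frac\zeta{p'}\big(\Phi(x,y)-\Phi(x,\bar y)\big).$$
This is unbiased, and its variance is at most $\sigma^2/2+L^2\rho^2T/p'\le\sigma^2$.

(**Step 3**: Analysis of protocol) Draw $U$ uniformly. We compare the real run with an *ideal run* that uses the same seed, matrix and coins $\xi$, and keeps a counter starting at $0$. The ideal run is defined by three rules:

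- $\zeta$ is always $0$;
- for a point requested at counter value $r$, the index $k$ is computed from $y_1,\dots,y_r$ only;
- the counter increases when an answer is delivered with $\xi=1$ and with $k<T$ equal to the current counter value.

Lemma A.2 applies to this counter. As long as the counter is at most $r$, the ideal run is determined by the seed, the coins and $u_1,\dots,u_r$. Given these, each $u_i$ with $i>r$ is uniform on the unit sphere of a subspace of dimension $d-r$.

Call a point requested or output at counter value $r$ *bad* if $\|x\|\le R_1$ and $|\langle u_i,x\rangle|>\rho$ for some $i>r$. By Chebyshev's inequality and a union bound, the ideal run contains a bad point by time $t^*$ with probability at most
$$\frac{\nu TR_1^2}{(d-T)\rho^2}.$$
We choose $d$ so that this is at most $1/12$. The probability that some $\zeta$ equals $1$ by time $t^*$ is also at most $1/12$.

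If neither event occurs, the two runs coincide. Indeed, they use the same $k$ when $\|x\|\le R_1$, and both return $4\ell x$ otherwise.

Thus, with probability at least $\frac12-\frac16=\frac13$, the runs coincide, the counter is below $T$, and the output $\widehat x$ is not bad. By (9), $\mathbb E\|\nabla f_U(\widehat x)\|^2\ge\gamma^2/48>\varepsilon$. This is an average over $U$, so it also holds for some fixed $U$. ∎

### B.3 Proof of Theorem 4.1

Take $c'=2^{-64}$. It suffices to prove the bound for each of the two terms separately.

(**Part 1**: The term $(j+1)^2t_j$) Fix $0\le j\le J$. Let $X=\sqrt{L\Delta/\varepsilon}$, so that $X\ge2^{32}$ and $X\ge\sqrt\kappa\ge2^j$. Choose
$$D=\max\{1,\lfloor j/32\rfloor\},\qquad Q=\lfloor2^{-32D}X\rfloor.$$
Then $D\ge(j+1)/64$, $Q\ge1$ and $Q\ge2^{-33-j}\sqrt\kappa$.

Rescale the chain of Lemma B.4 by (3), with $\alpha=\Delta/3$ and $a^2=1024Q\varepsilon$. The result is convex and has gap at most $\Delta$, with $\gamma^2=64\varepsilon$ and $G^2=4096Q\varepsilon$. Its smoothness constant satisfies
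$$200\ell=200\cdot12288\,Q^2D^2e^{27D}\frac\varepsilon\Delta\le Q^22^{64D}\frac\varepsilon\Delta\le L.$$
Lemma B.5 gives the lower bound
$$\frac{QD^2}{32}\,\mathcal T\Big(1,\frac S{4096Q}\Big)\ge2^{-17}D^2\,\mathcal T(Q,S)=\Omega\big((j+1)^2t_j\big).$$

(**Part 2**: The term $Kt_0$) Let $K_0=57600\cdot1000$. If $K<2K_0$, Part 1 with $j=0$ suffices. Otherwise $\bar\mu=\mu$.

Take $M=\lfloor\sqrt\kappa\rfloor$ and $T=M\lfloor K/K_0\rfloor$. Rescale the chain of Lemma B.2 with $\alpha=K_0\varepsilon/\mu$ and $a^2=57600M\varepsilon$, so that $a^2/\alpha=\mu M/1000$.

The result is $\mu$-weakly convex, with $\ell=\mu M^2/200\le L/200$, $\gamma^2=64\varepsilon$ and $G^2=57600M\varepsilon$. Its gap is at most $\alpha(1+\frac K{4K_0})\le\alpha K/K_0=\Delta$. Lemma B.5 gives
$$\frac T{32}\,\mathcal T\Big(1,\frac S{57600M}\Big)=\Omega\big(K\,\mathcal T(M,S)\big)=\Omega(Kt_0).\qquad∎$$

## C Proofs for the Method

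For $\lambda>\mu$, write
$$v_\lambda(x):=\lambda\big(x-p_\lambda(x)\big)=\nabla f\big(p_\lambda(x)\big).$$

### C.1 Auxiliary lemmas

**Lemma C.1.** Let $\lambda>0$ satisfy $2\mu\le\lambda\le4L$. The output $x$ of $\mathrm{Prox}(c,\lambda,r,N)$ satisfies
$$\lambda^2\,\mathbb E\|x-p_\lambda(c)\|^2\le4^{-r}\|v_\lambda(c)\|^2+360\sigma^2/N.$$
The call takes at most $60\,\mathcal T(r\sqrt{L/\lambda},N)$ seconds.

*Proof.* The function $\varphi=f+\frac\lambda2\|\cdot-c\|^2$ is $\frac\lambda2$-strongly convex and $\ell$-smooth with $\ell=5L$. Let $p$ be its minimizer.

Consider one pass of the outer loop, with iterates $x_k,z_k$. Which gradients enter a batch depends only on the speeds. So $g$ is conditionally unbiased for $\nabla\varphi(y)$, with variance at most $s^2=\sigma^2/B$.

Put $a_k=\frac{k+1}{2\ell}$ and $A_k=\frac{k(k+1)}{4\ell}$. Then $A_{k+1}=A_k+a_k$, $a_k^2\le A_{k+1}/\ell$ and $A_{k+1}y=A_kx_k+a_kz_k$. Conditionally on the past,
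$$
\begin{aligned}
\mathbb E\varphi(x_{k+1})&\le\varphi(y)-\tfrac1{2\ell}\|\nabla\varphi(y)\|^2+\tfrac{s^2}{2\ell},\\
\tfrac12\mathbb E\|z_{k+1}-p\|^2&\le\tfrac12\|z_k-p\|^2-a_k\langle\nabla\varphi(y),z_k-p\rangle+\tfrac{a_k^2}2\big(\|\nabla\varphi(y)\|^2+s^2\big),\\
A_{k+1}\varphi(y)&\le A_k\varphi(x_k)+a_k\varphi(p)+a_k\langle\nabla\varphi(y),z_k-p\rangle.
\end{aligned}
$$
The first line uses smoothness, and the third uses convexity. Multiply the first line by $A_{k+1}$ and add the other two. This shows that
$$A_k\big(\varphi(x_k)-\varphi(p)\big)+\tfrac12\|z_k-p\|^2$$
grows in expectation by at most $A_{k+1}s^2/\ell$ in step $k$. Hence
$$\mathbb E\varphi(x_m)-\varphi(p)\le\frac{2\ell\|x_0-p\|^2}{m^2}+\frac{ms^2}\ell.$$
Strong convexity and $169L/\lambda\le m^2\le225L/\lambda$ now give
$$\lambda^2\,\mathbb E\|x_m-p\|^2\le\frac14\lambda^2\|x_0-p\|^2+\frac{180\sigma^2}{mB}.$$
In pass $i$ we have $mB\ge2^{i-r}N$. Unrolling over the $r$ passes proves the first claim.

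By Lemma A.1, pass $i$ takes at most $2m\,\mathcal T(1,B)\le4\mathcal T(m,2^{i-r}N)$ seconds. By superadditivity, the total is at most $4\mathcal T(rm,2N)\le60\mathcal T(r\sqrt{L/\lambda},N)$. ∎

The next lemma is a variant of firm nonexpansiveness. Its key feature is that the coefficient of $\|\nabla f(b)\|^2$ is close to one, so it can be applied $J$ times at constant cost.

**Lemma C.2.** For $\lambda>0$ with $\lambda\ge4\mu$, and all $x,b\in\mathbb R^d$,
$$\|v_\lambda(x)\|^2\le\Big(1+\frac{4\mu}\lambda\Big)\|\nabla f(b)\|^2+\lambda^2\|x-b\|^2.$$

*Proof.* Put $w=v_\lambda(x)$, $v=\nabla f(b)$ and $u=\lambda(x-b)$. Then $p_\lambda(x)-b=(u-w)/\lambda$. Weak convexity gives
$$-2\langle w-v,u-w\rangle\le\frac{2\mu}\lambda\|u-w\|^2\le\frac{4\mu}\lambda\big(\|u+v-w\|^2+\|v\|^2\big).$$
Substitute this into the identity
$$\|w\|^2=\|u\|^2+\|v\|^2-\|u+v-w\|^2-2\langle w-v,u-w\rangle$$
and use $4\mu/\lambda\le1$. ∎

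### C.2 Proof of Theorem 5.1

All points lie in the span of the delivered gradients, so the method is zero-respecting. We have $4\mu\le\lambda_j\le4L$ for $0\le j\le J$, and $\lambda_J>L$.

(**Step 1**: Phase I) Let $e(x)=\min_y\{f(y)+\frac{\lambda_0}2\|y-x\|^2\}$ and $p^k=p_{\lambda_0}(x^k)$. Using $p^k$ as a candidate in the definition of $e(x^{k+1})$ gives
$$e(x^{k+1})\le e(x^k)-\frac{\|v_{\lambda_0}(x^k)\|^2}{2\lambda_0}+\frac{\lambda_0}2\|x^{k+1}-p^k\|^2.$$
Apply Lemma C.1 with $r=1$, sum over $k$, and use $e(0)-\inf e\le\Delta$. We obtain
$$\mathbb E\|v_{\lambda_0}(\widehat x^0)\|^2\le\frac43\Big(\frac{2\lambda_0\Delta}{K'}+\frac{360\sigma^2}N\Big)\le\frac\varepsilon{24}+\frac{480\sigma^2}N.$$

(**Step 2**: Phase II) Let $\delta_j=\mathbb E\|v_{\lambda_j}(\widehat x^j)\|^2$. Apply Lemma C.2 with $\lambda=\lambda_{j+1}=4\lambda_j$, $x=\widehat x^{j+1}$ and $b=p_{\lambda_j}(\widehat x^j)$. Then apply Lemma C.1 with $r=j+3$. This gives
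$$\delta_{j+1}\le\big(1+2\cdot4^{-j-1}\big)\delta_j+\frac{5760\,\sigma^2\pi_j}N.$$
The product of the factors is at most $e^{2/3}<2$, and the weights sum to $1$. Therefore
$$\delta_J\le\frac\varepsilon{12}+\frac{12480\,\sigma^2}N<\frac\varepsilon4.$$

(**Step 3**: Output) Smoothness gives $\|\nabla f(x)\|\le(1+L/\lambda)\|v_\lambda(x)\|$. Since $\lambda_J>L$, we conclude that $\mathbb E\|\nabla f(\widehat x^J)\|^2\le4\delta_J\le\varepsilon$. ∎

### C.3 Proof of Theorem 5.2

By Lemma C.1, the running time is
$$O\bigg(Kt_0+\sum_{j=0}^{J-1}\mathcal T\Big((j+1)2^{-j}\sqrt\kappa,\ \frac S{\pi_j}\Big)\bigg).$$

For $\pi_j=1/(J+1)$, superadditivity bounds the expression in parentheses by
$$\mathcal T\big((K+4)\sqrt\kappa,\ S(K+(J+1)^2)\big)\le5\,\mathcal T(R_*,N_*).$$

Now let $\pi_j=\sqrt{t_j}/A$, where $A=\sum_{i=0}^J\sqrt{t_i}$. These weights are nonincreasing, so $j+1\le1/\pi_j$. The $j$th summand is then at most $t_j/\pi_j=A\sqrt{t_j}$, and the sum is at most $A^2$. ∎

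### C.4 Proof of Corollary 5.3

By Theorems 5.1 and 5.2, both measures are $O(\mathcal T(R_*,N_*))$. Let $\Gamma=\max_j(j+1)^2t_j$. By Theorem 4.1, it suffices to show that $\mathcal T(R_*,N_*)\le2(Kt_0+\Gamma)$ in each case.

(a) Here $N_*\le2KS$, so $\mathcal T(R_*,N_*)\le2Kt_0$.

(b) Here $\mathcal T(R,N)=\tau(R+N/n)$. Hence $\mathcal T(R_*,N_*)=Kt_0+(J+1)^2\tau S/n\le Kt_0+\Gamma$.

(c) Let $h=\sum_{i=1}^n1/\tau_i$. Every $t_j$ is at least $S/h$, and $nR_*\le KS\le N_*$. Taking $m=n$ in the definition of $\mathcal T$ gives $\mathcal T(R_*,N_*)\le2N_*/h\le2(Kt_0+\Gamma)$.

For the last claim, $\sqrt{t_j}\le\sqrt\Gamma/(j+1)$ for every $j$, so
$$\Big(\sum_{j=0}^J\sqrt{t_j}\Big)^2\le\Gamma\,\big(1+\ln(J+1)\big)^2.\qquad∎$$
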